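# Optimal Mirror Maps for Worst-Case Fault Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which mirror map best keeps a fault out of the estimates of healthy channels. We consider channel-separable mirror descent laws started at zero, with constant fault parameters and noise-free residuals. The worst case is taken over fault sizes and over feature signals chosen separately for each channel. Suppose that the residual is static, that at most $m$ channels fail, and that each fault signature is known only to make a principal angle of at least $\theta<\pi/2$ with the span of the others. The least achievable ratio of false alarm to fault size is then $e^{-\tau}$, where $\tau e^{1+\tau}=(1+\sin\theta)/(m(1-\sin\theta))$. Up to scale, the only optimal mirror map is $\|w\|^{1+1/\tau}$. For any given signatures that do not split into orthogonal groups, a power law with weights from a nonlinear Perron eigenvector is optimal, and every elastic net is strictly worse than the best gradient descent. If the error of a linear contracting observer drives the adaptation directly, the optimum for such signatures is that of $\theta=0$, whatever their angles.

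*Keywords:* fault isolation, mirror descent, principal angles, adaptive estimation, minimax design.

## 1. Introduction

An adaptive fault estimator must find the size of a fault while keeping the estimates of healthy components near zero. A supervisor acts on threshold crossings, so a transient in a healthy channel can disable a working actuator even if every estimate later converges.

Model-based geometric methods remove this cross-talk by decoupling the residuals (De Persis and Isidori (2001)), which requires independent fault signatures and a decoupling map. Taheri et al. (2026) take another route. They measure isolability by the principal angle between each signature and the span of the others, and adapt the fault estimates by mirror descent. They recommend an elastic net mirror map whose channel curvatures are chosen offline from lower bounds on these angles. Their stability theorem involves neither the angles nor the size of the cross-talk. This raises a question: *given the principal angles, which mirror map isolates faults best?*

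Existing analyses of mirror descent address other objectives. Lee et al. (2018) and Boffi and Slotine (2021) use the total Bregman divergence as a Lyapunov function, which does not show how error moves between channels. Azizan and Hassibi (2019) prove minimax optimality for a cost defined by the potential itself, so their result does not select a potential. Vansover-Hager et al. (2026) show that non-quadratic potentials can amplify initialization errors. Potentials built from $p$-norms are established in adaptive filtering (Kivinen et al. (2006)), and Tang et al. (2024) learn the exponent numerically for tracking control.

The closest isolation guarantee is that of Osher et al. (2016). They show that the elastic net flow avoids false positives for a fixed design matrix under an irrepresentable condition. In a fault estimator, however, the design matrix changes with the state and the control input. We know of no earlier work that computes the worst false alarm in this setting or minimizes it over mirror maps.

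Under the noise-free model of Section 2, in which each channel has its own arbitrary feature signal, we make three contributions.

1. We find the exact worst-case range of a healthy estimate for every separable mirror map, when leakage is absent or uniform. The signatures enter through one convex cone that does not depend on the mirror map (Theorems 5 and 6).
2. We minimize the worst-case cross-talk over all separable mirror maps and leakage rates. A weighted power of the norm is optimal, and it is the only optimal map when just a common lower bound on the angles is known (Theorem 10). Every elastic net is worse than the best gradient descent (Corollary 12).
3. We solve the same problem when the error of a linear contracting observer drives the adaptation. The angles then give no protection against rapidly varying features (Theorem 13).

## 2. Problem Formulation

### 2.1 Notation and Preliminaries

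Norms are Euclidean, and inequalities between vectors are entrywise. We write $\mathbf e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The vector $v_S$ equals $v$ on the index set $S$ and is zero elsewhere.

A *mirror map* is a differentiable, strictly convex function $\psi:\mathbb R^n\to\mathbb R$ with $\psi(0)=0$, $\nabla\psi(0)=0$, and $\psi(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Its convex conjugate $\psi^*$ is again a mirror map, and $\nabla\psi$ and $\nabla\psi^*$ are mutually inverse homeomorphisms (Rockafellar (1970), Section 26). The Bregman divergence is
$$D_\psi(a\,\|\,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle .$$

### 2.2 System Model

There are $q\ge2$ fault channels. Channel $i$ has a unit signature $g_i(t)$, a feature signal $\phi_i(t)\in\mathbb R^{n_i}$, a constant true weight $w_i^*$, and an estimate $w_i(t)$. It is *healthy* if $w_i^*=0$. The residual is
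$$r=Gz,\qquad G=[g_1\ \cdots\ g_q],\qquad z_i=\phi_i^\top(w_i^*-w_i). \tag{1}$$
The matrix $G(t)$ takes values in a given set $\mathcal G$, which may be a singleton. We write $C=G^\top G$. Signature lengths are absorbed into the features. A loss of actuator effectiveness corresponds to $\phi_i=u_i$ and $w_i^*=\eta_i-1$, where $u_i$ is the command and $\eta_i$ the effectiveness.

The static form (1) is exact when the state is measured, the signatures are constant, and the model mismatch and the features pass through the same scalar filter. Unfiltered observer dynamics are treated in Section 4.4.

The estimates follow
$$\dot\omega_i=\phi_i\,g_i^\top r-\sigma_i(\omega_i)\,\omega_i,\qquad \omega_i=\nabla\psi_i(w_i),\qquad w_i(0)=0. \tag{2}$$
A *design* consists of mirror maps $\psi_i$, which absorb the adaptation gains, and continuous scalar leakage rates $\sigma_i\ge0$. The leakage is *uniform* if all $\sigma_i$ equal one constant $\sigma\ge0$. A *run* is a choice of piecewise continuous signals $\phi_i$ and $G$, together with a solution of (1)–(2). If solutions are not unique, all of them count.

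Taheri et al. (2026) place the leakage $-\sigma w_i$ in the equation for $\dot w_i$. For their elastic net this has the form (2), since $\nabla^2\psi(w)w$ is a continuous positive multiple of $\nabla\psi(w)$. For $\|w\|^p$ it is uniform leakage with rate $(p-1)\sigma$.

**Assumption 1.** Join channels $i$ and $k$ if $C_{ik}\ne0$ for some $G\in\mathcal G$. The resulting graph is connected.

This assumption is in force throughout. Without it, the connected components evolve independently.

### 2.3 Problem Statement

The *size* of a fault is $\max_i\|w_i^*\|$. Fix $m\in\{1,\dots,q-1\}$.

**Definition 2 (Cross-Talk Ratio).** The cross-talk ratio of a design is
$$\chi_m=\sup\frac{\|w_j(t)\|}{\max_i\|w_i^*\|}.$$
The supremum is over nonzero faults in at most $m$ channels, healthy channels $j$, runs, and times $t$.

We first compute the range of a healthy estimate for a given design. We then minimize $\chi_m$ over all designs.

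**Remark 3.** Our upper bounds hold for any features, including the outputs of a trained network. Our lower bounds choose the features of different channels independently. We do not claim them for one fixed network, or when channels must share a feature vector, as the actuator channels do in Taheri et al. (2026).

## 3. Worst-Case False Alarms and Principal Angles

### 3.1 The Scaling Cone

**Definition 4 (Scaling Cone).** Let
$$\mathcal K=\Big\{d\in\mathbb R^q:\ \sum_i d_i z_i(Cz)_i\ge0\ \text{ for all } z\in\mathbb R^q,\ G\in\mathcal G\Big\}$$
and $\mathcal K_j=\{d\in\mathcal K:d_j=1\}$. For $v\ge0$, define
$$F_j(v)=\min_{d\in\mathcal K_j}d^\top v. \tag{3}$$

Membership in $\mathcal K$ means that $C\,\mathrm{diag}(d)+\mathrm{diag}(d)\,C\succeq0$ for every $G\in\mathcal G$. Thus (3) is a semidefinite program when $\mathcal G$ is finite. Such $d$ are the Lyapunov scaling factors studied by Hershkowitz and Schneider (1988). The duality used below is of the kind introduced by Barker et al. (1978).

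The principal minors of orders one and two give $d\ge0$ and $|C_{ik}|(d_i+d_k)\le2\sqrt{d_id_k}$. By Assumption 1, the entries of a nonzero $d\in\mathcal K$ are therefore positive, with uniformly bounded ratios. Hence $\mathcal K_j$ is a compact subset of $(0,\infty)^q$ that contains $\mathbf 1$ and generates $\mathcal K$. The function $F_j$ is continuous, monotone, positively homogeneous and superadditive, and it is positive at every $v\neq0$.

### 3.2 Exact Range of a Healthy Estimate

**Theorem 5 (Worst-Case False Alarm).** Consider (1)–(2) with a nonzero fault and a healthy channel $j$. Let $v_i=\psi_i(w_i^*)$.

(a) If the leakage is uniform, every run satisfies
$$D_{\psi_j}(0\,\|\,w_j(t))\le F_j(v)\qquad\text{for all }t.$$

(b) For any leakage, every $\bar w$ with $D_{\psi_j}(0\,\|\,\bar w)<F_j(v)$ equals $w_j(t)$ at some time in some run. Without leakage, the features in this run can be made arbitrarily small.

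**Proof.** Define
$$V_i(\omega)=\psi_i^*(\omega)-\langle\omega,w_i^*\rangle+\psi_i(w_i^*),$$
so that $V_i(\omega_i)=D_{\psi_i}(w_i^*\,\|\,w_i)$. This function is $C^1$, strictly convex, coercive and nonnegative, and it vanishes only at $\nabla\psi_i(w_i^*)$. Moreover, $V_i(0)=v_i$ and $\nabla V_i(\omega_i)=w_i-w_i^*$. Along a run,
$$\dot V_i=-z_i(Cz)_i-\sigma_i\langle\nabla V_i(\omega_i),\omega_i\rangle. \tag{4}$$
The first term does not involve the mirror map. Write $V=(V_1,\dots,V_q)$.

**Upper bound:** Convexity gives $\langle\nabla V_i(\omega_i),\omega_i\rangle\ge V_i-v_i$. For $d\in\mathcal K_j$, the function $L=d^\top(V-v)$ therefore satisfies $\dot L\le-\sigma L$ and $L(0)=0$. Hence $V_j\le d^\top V\le d^\top v$, which proves (a).

**Attainment:** We may assume $\bar w\ne0$. Put $c=D_{\psi_j}(0\,\|\,\bar w)>0$.

*Step 1: reduction to scalars.* Let $b_i=\nabla\psi_i(w_i^*)$ for faulty channels and $b_j=\nabla\psi_j(\bar w)$. Choose any $b_i\ne0$ for the other channels. With features $\phi_i=a_ib_i$ and $U_i(\rho)=V_i(\rho b_i)$, equation (2) is solved by $\omega_i=\rho_ib_i$, where
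$$\dot\rho_i=a_i(Cz)_i-\sigma_i\rho_i,\qquad z_i=-a_iU_i'(\rho_i).$$
Let $I_i=(-\infty,1)$ for faulty channels and $I_i=(0,\infty)$ for healthy ones. Then $U_i$ is a $C^1$ diffeomorphism from $I_i$ onto $(0,\infty)$. Call channel $i$ *active* if $\rho_i\in I_i$. While all channels are active, any prescribed signal $z$ is produced by
$$a_i=-z_i/U_i'(\rho_i). \tag{5}$$

*Step 2: activation.* Initially, exactly the faulty channels are active. If some channel is inactive, Assumption 1 gives an active $k$, an inactive $i$, and $G\in\mathcal G$ with $C_{ik}\ne0$. Apply this $G$ with $a_k=1$, $a_i=\pm1$, and all other features zero.

At that instant $\rho_i=z_i=0$ and $z_k\ne0$. Hence $\dot\rho_i=a_iC_{ik}z_k$, which is positive for one choice of sign. After a short time, channel $i$ is active, the active channels are still active, and the others remain at zero. Repeating this activates every channel and leaves $V$ at a point $v'>0$ as close to $v$ as desired.

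*Step 3: transfer.* Let $\mathcal T$ be the convex cone generated by the vectors $(z_i(Cz)_i)_{i=1}^q$. Its dual cone is $\mathcal K$, so its closure is the dual cone of $\mathcal K$. Choose $c'$ with $c<c'<F_j(v)$. Then
$$d^\top(v-c'\mathbf e_j)\ge F_j(v)-c'>0\qquad\text{for all }d\in\mathcal K_j.$$
Since $\mathcal K_j$ is compact, $v-c'\mathbf e_j$ is interior to the closure of $\mathcal T$. By convexity it is interior to $\mathcal T$.

Take $v'$ close to $v$ with $v_j'<c$, and take $v''>0$ close to $c'\mathbf e_j$ with $v_j''>c$. Then $v'-v''\in\mathcal T$. Thus, for finitely many pairs $(G^l,z^l)$,
$$v_i'-v_i''=\sum_l z_i^l(C^lz^l)_i,\qquad i=1,\dots,q.$$
Apply each pair through (5) for time $1/N$, and repeat the cycle $N$ times. Without leakage, (4) moves $V$ from $v'$ to $v''$ along a polygon within $O(1/N)$ of the segment between them. Fix $N$ so that this polygon lies in $(0,\infty)^q$.

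Now multiply every $z^l$ by $\sqrt K$ and divide all durations by $K$. The polygon is unchanged. On a compact neighborhood of it in $(0,\infty)^q$, the feedback (5) is continuous and the leakage term in (4) is bounded independently of $K$. For large $K$, a solution therefore exists throughout and stays within $O(1/K)$ of the polygon.

At some time $V_j=c=U_j(1)$. Then $\rho_j=1$, so $w_j=\bar w$. The features along this solution are piecewise continuous and define the required run. Without leakage, replacing $(\phi_i(t),G(t))$ by $(\epsilon\phi_i(\epsilon^2t),G(\epsilon^2t))$ only rescales time. ∎

### 3.3 Principal Angle Formulas

Let $\theta_j(G)$ be the principal angle between $g_j$ and its residue subspace $\mathrm{span}\{g_i:i\ne j\}$. For $0\le\theta<\pi/2$, let $\mathcal G_\theta$ consist of all $q\times q$ matrices with unit columns such that $\theta_j(G)\ge\theta$ for every $j$. Define
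$$\mu(\theta)=\frac{1-\sin\theta}{1+\sin\theta}.$$

**Theorem 6.**

(a) If $\theta_j(G)\ge\theta$ for all $G\in\mathcal G$, then $F_j(v)\le\mu(\theta)\sum_iv_i$ whenever $v_j=0$.

(b) If $\mathcal G=\mathcal G_\theta$, then $F_j(\mathbf 1_S)=|S|\,\mu(\theta)$ for every nonempty $S$ that does not contain $j$.

**Proof.** Let $x$ and $y$ range over two nonzero subspaces with minimal principal angle $\vartheta$, and let $a>0$. For given $\|x\|$ and $\|y\|$, the least value of $\langle x+ay,x+y\rangle$ is
$$\|x\|^2-(1+a)\cos\vartheta\,\|x\|\|y\|+a\|y\|^2 .$$
Consequently,
$$\langle x+ay,x+y\rangle\ge0\ \text{ for all }x,y\iff\frac{|1-a|}{1+a}\le\sin\vartheta. \tag{6}$$
Take $x=z_jg_j$ and $y=\sum_{i\ne j}z_ig_i$. By (6), the vector with $d_j=1$ and all other entries $\mu(\theta)$ belongs to $\mathcal K_j$. This proves (a) and the upper bound in (b).

For the lower bound, let $n=|S|$. Choose $c\in(0,1]$ with $nc^2/(1+(n-1)c)=\cos^2\theta$. Give the signatures in $S\cup\{j\}$ pairwise inner products $c$. Take the remaining signatures orthonormal and orthogonal to these. Every channel in $S\cup\{j\}$ then has angle $\theta$, so $G\in\mathcal G_\theta$.

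Let $d\in\mathcal K_j$. Restrict its defining inequality for this $G$ to vectors supported on $S\cup\{j\}$, and average over permutations of $S$. This gives the left side of (6) with $a=n^{-1}\sum_{i\in S}d_i$. Hence $a\ge\mu(\theta)$. ∎

**Remark 7.** The angle bound tolerates noise. Suppose that $r=Gz+\Delta$ with $\|\Delta\|\le\bar\Delta$, that the leakage is uniform with $\sigma>0$, and that $\theta_j\ge\theta>0$ on $\mathcal G$. For $\mu(\theta)<a<1$, put $\kappa=(a-\mu(\theta))/(a-a\mu(\theta))$. Applying (6) with parameter $\mu(\theta)$ to $(1-\kappa)x$ and $(1-\kappa a)y$ gives $\langle x+ay,x+y\rangle\ge\kappa\|x+ay\|^2$. The proof of Theorem 5(a) then yields
$$D_{\psi_j}(0\,\|\,w_j(t))\le a\sum_i\psi_i(w_i^*)+\frac{\bar\Delta^2}{4\sigma\kappa}.$$

## 4. Optimal Design of the Mirror Map

### 4.1 Channel Weights

Define a monotone, positively homogeneous map $\mathcal F$ on $[0,\infty)^q$ by
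$$\mathcal F_j(v)=\max\{F_j(v_S):\ j\notin S,\ |S|=m\}. \tag{7}$$

**Lemma 8.** There are $\xi>0$ and a unique $\Gamma>0$ such that $\mathcal F(\xi)=\Gamma\xi$. For $\mathcal G=\mathcal G_\theta$, one has $\Gamma=m\mu(\theta)$ and can take $\xi=\mathbf 1$.

**Proof.** The map $\mathcal F$ is continuous, and $\mathcal F_j(v)>0$ whenever $v_k>0$ for some $k\ne j$. By Brouwer's theorem, $v\mapsto\mathcal F(v)/\mathbf 1^\top\mathcal F(v)$ has a fixed point $\xi$ in the simplex. One entry of $\xi$ is positive, and hence so are all the others.

If $v>0$ and $j$ minimizes $v_j/\xi_j$, monotonicity gives
$$\mathcal F_j(v)\ge\Gamma v_j. \tag{8}$$
Applying (8) in both directions to two positive eigenvectors shows that their eigenvalues agree. The last assertion is Theorem 6(b). ∎

Fix unit vectors $\nu_i\in\mathbb R^{n_i}$, and put
$$h_i(s)=\psi_i(s\nu_i),\qquad B_i(s)=D_{\psi_i}(0\,\|\,s\nu_i)=sh_i'(s)-h_i(s).$$

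**Lemma 9.** Let $s,\lambda>0$. Suppose that no fault of size $s$ in at most $m$ channels produces a healthy estimate of norm greater than $\lambda s$. Then
$$B_j(\lambda s)\ge\mathcal F_j(h(s))\qquad\text{for every }j. \tag{9}$$

**Proof.** Otherwise, by continuity, $B_j(\lambda's)<F_j(h(s)_S)$ for some $j$, some $S$ as in (7), and some $\lambda'>\lambda$. For the fault with $w_i^*=s\nu_i$ on $S$, Theorem 5(b) gives a run that reaches $w_j=\lambda's\nu_j$. ∎

### 4.2 The Optimal Potential

Define $\tau_\star>0$, $p_\star$ and $\chi_\star$ by
$$\Gamma\,\tau_\star e^{1+\tau_\star}=1,\qquad p_\star=1+\frac1{\tau_\star},\qquad\chi_\star=e^{-\tau_\star}. \tag{10}$$
Equivalently, $\tau_\star=W(1/(e\Gamma))$, where $W$ is the Lambert function.

**Theorem 10 (Optimal Mirror Map).** Consider (1)–(2) under Assumption 1, with $\Gamma$ and $\xi$ from Lemma 8. The minimum of $\chi_m$ over all designs is $\chi_\star$. More precisely:

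(a) The maps $\psi_i(w)=\xi_i\|w\|^{p_\star}$, with any uniform leakage, have $\chi_m=\chi_\star$.

(b) Let $0<\lambda<\chi_\star$, $\tau=\log(1/\lambda)$, and $\delta=\Gamma\tau e^{1+\tau}-1>0$. For every design and every $s_0>0$, some fault in $m$ channels, of size
$$s\in\big[s_0,\ s_0e^{\pi\tau/\sqrt\delta}\big],$$
produces a healthy estimate of norm greater than $\lambda s$.

(c) Suppose that, at $v=\xi$ and for each $j$, every set $S$ in (7) attains the maximum. This holds if $\mathcal G=\mathcal G_\theta$ or $m=q-1$. Then every optimal design has $\psi_i(w)=c\,\xi_i\|w\|^{p_\star}$ for one constant $c>0$.

The proof turns (9) into a differential inequality with an advanced argument. The critical constant $1/e$ for such inequalities is classical (Győri and Ladas (1991)), and comparison with a second-order equation is a known device in that theory. We give the complete argument.

**Proof.** **Upper bound:** Let $\psi_i=\xi_i\|w\|^p$ with $p>1$. Then $D_{\psi_j}(0\,\|\,w)=(p-1)\xi_j\|w\|^p$. For a fault of size $s$ in at most $m$ channels, Theorem 5(a) gives
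$$(p-1)\xi_j\|w_j\|^p\le s^p\mathcal F_j(\xi)=s^p\Gamma\xi_j .$$
Hence
$$\chi_m\le\big(\Gamma/(p-1)\big)^{1/p}. \tag{11}$$
At $p=p_\star$, the right side is $(e^{-1-\tau_\star})^{\tau_\star/(1+\tau_\star)}=\chi_\star$. Together with (b), this proves (a).

**Lower bound:** Suppose that (b) fails. Then (9) holds on the stated range of sizes. For $\ell\in\mathbb R$, set
$$u_i(\ell)=\frac{h_i(e^{\tau\ell})}{\xi_ie^{\tau\ell}},\qquad u=\min_iu_i .$$
Each $u_i$ is positive and $C^1$, with
$$u_i'(\ell)=\frac{\tau B_i(e^{\tau\ell})}{\xi_ie^{\tau\ell}}>0 .$$
Thus $u$ is positive, increasing and locally Lipschitz on $\mathbb R$.

Put $s=e^{\tau(\ell+1)}$. Then $\lambda s=e^{\tau\ell}$ and $h(s)\ge s\,u(\ell+1)\,\xi$. By (9), on an interval $[\ell_0,\ell_1]$ of length $\pi/\sqrt\delta$,
$$u_j'(\ell)\ge\Gamma\tau e^\tau u(\ell+1)=\frac{1+\delta}{e}\,u(\ell+1)\qquad\text{for every }j. \tag{12}$$
The same bound holds for $u'$ almost everywhere. Define
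$$y(\ell)=e^{-\ell}u(\ell),\qquad H(\ell)=\int_0^1(1-a)\,y(\ell+a)\,da>0 .$$
Inequality (12) gives $y'(\ell)\ge(1+\delta)y(\ell+1)-y(\ell)$. Integration by parts gives
$$H'(\ell)=\int_0^1y(\ell+a)\,da-y(\ell). \tag{13}$$
Therefore $H'$ is locally Lipschitz, and almost everywhere on the interval,
$$H''(\ell)=y(\ell+1)-y(\ell)-y'(\ell)\le-\delta\,y(\ell+1).$$
Since $u$ increases, $y(\ell+a)\le e^{1-a}y(\ell+1)$ for $a\in[0,1]$. Also $\int_0^1(1-a)e^{1-a}\,da=1$, so $H(\ell)\le y(\ell+1)$. It follows that
$$H''+\delta H\le0. \tag{14}$$
Multiply (14) by $\sin(\sqrt\delta(\ell-\ell_0))\ge0$ and integrate by parts over $[\ell_0,\ell_1]$. The result is $\sqrt\delta\,(H(\ell_0)+H(\ell_1))\le0$, a contradiction.

**Uniqueness:** For an optimal design, the derivation of (14) applies on all of $\mathbb R$, with $\tau=\tau_\star$ and $\delta=0$. Thus $H$ is positive and concave on $\mathbb R$, and hence constant.

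By (13), $y(\ell)=\int_\ell^{\ell+1}y$. The integral of $y$ over any interval of length $1/2$ is at most $2H$. Hence $y$ is bounded, and so is $y'(\ell)=y(\ell+1)-y(\ell)$. Moreover,
$$y'(\ell)=\int_0^1y'(\ell+a)\,da-H'(\ell)=\int_0^1a\,y'(\ell+a)\,da .$$
This gives $\sup|y'|\le\frac12\sup|y'|$. Therefore $y$ is constant, and $u(\ell)=ce^\ell$ for some $c>0$.

Let $E_i=u_i-u\ge0$. Given $k\ne j$, choose a set $S$ in (7) that contains $k$. Then
$$h(s)_S\ge s\,u(\ell+1)\,\xi_S+s\,E_k(\ell+1)\,\xi_k\mathbf e_k .$$
By hypothesis $F_j(\xi_S)=\Gamma\xi_j$, and $u'(\ell)=u(\ell+1)/e$. Superadditivity of $F_j$ therefore sharpens (12) to
$$E_j'(\ell)\ge\tau e^\tau\frac{\xi_k}{\xi_j}F_j(\mathbf e_k)\,E_k(\ell+1)\ge0. \tag{15}$$
At each $\ell$, one of the $E_i$ vanishes. Hence some $E_j$ vanishes at arbitrarily large $\ell$. Being nonnegative and nondecreasing, it vanishes identically. By (15), so does every $E_k$.

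Thus $\psi_i(s\nu_i)=c\,\xi_is^{p_\star}$ for all $i$ and all $s>0$. The directions $\nu_i$ were arbitrary. Since $q\ge2$, changing one direction at a time shows that $c$ does not depend on them. ∎

Part (b) shows that the minimum is unchanged if fault sizes are bounded only above, or only below.

The optimal law also remains an identifier. Suppose that there is no leakage and that the regressor $\Phi=[g_1\phi_1^\top\ \cdots\ g_q\phi_q^\top]$ is bounded, with $\int_t^{t+T}\Phi^\top\Phi\succeq cI\succ0$ for all $t$. Summing (4) shows that $\omega$ is bounded and $r\in L^2$. The oscillation of $\omega$, and hence of $w$, on $[t,t+T]$ then tends to zero. Since $r=\Phi(w^*-w)$, the excitation bound gives $w\to w^*$.

**Remark 11.** The upper bound uses only $\mathcal F(\xi)\le\Gamma\xi$, which has two consequences for tuning.

For single faults, equal weights are always optimal. Indeed, a diagonal congruence shows that $\mathcal K\setminus\{0\}$ is closed under entrywise inversion, so $F_j(\mathbf e_k)=F_k(\mathbf e_j)$. Multiplying $\Gamma\xi_j\ge F_j(\mathbf e_k)\xi_k$ by the same inequality with $j,k$ exchanged gives $\mathcal F(\mathbf 1)\le\Gamma\mathbf 1$.

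For any number of faults and individual bounds $\theta_j\ge\underline\theta_j$, put $\mu_j=\mu(\underline\theta_j)$. Choose $\bar\Gamma>0$ so that the weights $\bar\xi_j=\mu_j/(\bar\Gamma+\mu_j)$ sum to one. Theorem 6(a) gives $\mathcal F(\bar\xi)\le\bar\Gamma\bar\xi$. These explicit weights thus guarantee the ratio in (10) with $\bar\Gamma$ in place of $\Gamma$. They are larger for channels with smaller angles, as Taheri et al. (2026) suggest.

### 4.3 Gradient Descent and the Elastic Net

With gains $\gamma_i>0$, curvatures $\beta_i>0$, and parameters $\alpha,\varepsilon>0$, the elastic net is
$$\psi_i(w)=\frac1{\gamma_i}\Big[\frac{\beta_i}2\|w\|^2+\alpha\big(\sqrt{\|w\|^2+\varepsilon}-\sqrt\varepsilon\big)\Big]. \tag{16}$$

**Corollary 12.** In the setting of Theorem 10:

(a) If every $\psi_i$ is $C^2$ near the origin with $\nabla^2\psi_i(0)\succ0$, then $\chi_m\ge\sqrt\Gamma$. Gradient descent, with $\psi_i=\xi_i\|w\|^2$ and uniform leakage, attains this value. It is optimal among all designs exactly when $\Gamma=e^{-2}$.

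(b) Every design with the maps (16) satisfies
$$\chi_m^2\ \ge\ \Gamma+\frac{\Gamma^2}{2(1+\Gamma)}\cdot\frac{\alpha}{\sqrt\varepsilon\,\max_i\beta_i}.$$

**Proof.** We may assume that $\lambda=\chi_m$ is finite. By (8) and (9), for each $s>0$ some $j$ satisfies
$$B_j(\lambda s)\ge\Gamma h_j(s). \tag{17}$$

In case (a), $B_j(\lambda s)/h_j(s)\to\lambda^2$ for every $j$ as $s\to0$. Hence $\lambda^2\ge\Gamma$. Attainment is (11) with $p=2$. By (10), $\Gamma/\chi_\star^2=e^{\tau_\star-1}/\tau_\star$, which equals one exactly when $\tau_\star=1$.

In case (b), we have
$$\gamma_jB_j(x)\le\tfrac12\beta_jx^2+\alpha\sqrt\varepsilon,\qquad\gamma_jh_j(s)\ge\tfrac12\beta_js^2+\alpha(s-\sqrt\varepsilon).$$
Then (17) gives
$$\lambda^2\ge\Gamma+\frac{2\alpha}{\beta_js^2}\big(\Gamma s-(1+\Gamma)\sqrt\varepsilon\big).$$
Take $s=2(1+\Gamma)\sqrt\varepsilon/\Gamma$. ∎

The asymmetry of the Bregman divergence explains (b). In Theorem 5, a fault supplies the divergence $D_\psi(w^*\,\|\,0)$, whereas a false alarm consumes $D_\psi(0\,\|\,w)$. The sparsity term adds about $\alpha\|w^*\|$ to the first and at most $\alpha\sqrt\varepsilon$ to the second.

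### 4.4 Adaptation Driven by an Observer Error

Now replace (1) by
$$\dot r=Ar+Gz,\qquad r(0)=0,\qquad A+A^\top\preceq0, \tag{18}$$
with constant $A$ and $G$. This is the error system of a linear contracting observer with measured state, in coordinates where its constant metric is the identity.

**Theorem 13.** Consider (2) and (18), with $\mathcal G=\{G\}$ satisfying Assumption 1. Wherever uniform leakage is assumed, require also that $A+A^\top\preceq-\sigma I$. Then Theorem 5, except its last sentence, holds with $F_j(v)=\sum_iv_i$. Theorem 10, including uniqueness, and Corollary 12 hold with $\Gamma=m$ and $\xi=\mathbf 1$, whatever the principal angles.

**Proof.** The first term in (4) becomes $-z_ig_i^\top r$. With uniform leakage, the function $L=\sum_i(V_i-v_i)+\frac12\|r\|^2$ satisfies $\dot L\le-\sigma L$. This gives the upper bound.

For attainment, retain Step 1 of the proof of Theorem 5, now with $\dot\rho_i=a_ig_i^\top r-\sigma_i\rho_i$. Let $i$ be an inactive neighbor of an active channel $k$. If $g_i^\top r=0$, first apply $a_k=\pm1$ alone for a short time, with the sign chosen so that $g_i^\top Ar+C_{ik}z_k\ne0$. Once $g_i^\top r\ne0$, briefly applying $a_i=\mathrm{sgn}(g_i^\top r)$ activates channel $i$. We can thus activate all channels, leaving $V=v'>0$ arbitrarily close to $v$ and some residual $r_0$.

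Since $c<\sum_iv_i$, we can arrange $v_j'<c<\sum_iv_i'$. Choose $v''>0$ with $v_j''>c$ and $\sum_iv_i''=\sum_iv_i'$.

Let $\zeta:[0,1]\to\mathbb R^q$ be a piecewise smooth loop at the origin. Restart the clock, and impose $z(t)=K\zeta'(Kt)$ through (5). Then $r=r_0+G\zeta+O(1/K)$. Provided that the path defined by
$$dV_i=-\big(g_i^\top r_0+(C\zeta)_i\big)\,d\zeta_i \tag{19}$$
stays in $(0,\infty)^q$, the argument of Step 3 shows that $V$ follows it up to $O(1/K)$.

Under (19), a loop in the $(i,k)$ plane with signed area $a=\oint\zeta_i\,d\zeta_k$ changes $V$ by $C_{ik}\,a\,(\mathbf e_i-\mathbf e_k)$. This is the area rule of the nonholonomic integrator (Brockett (1982)). Loops along the edges of a spanning tree therefore produce the zero-sum increment $v''-v'$.

Scale their concatenation by $N^{-1/2}$ and repeat it $N$ times. The total increment is unchanged, and the path stays within $O(N^{-1/2})$ of the segment from $v'$ to $v''$. For large $N$ and then large $K$, all channels stay active and $V_j$ crosses $c$. At that time $w_j=\bar w$.

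Finally, the proofs of Theorem 10 and Corollary 12 use the dynamics only through Theorem 5. They apply with $\mathcal K_j=\{\mathbf 1\}$, for which $F_j(\mathbf 1_S)=m$ whenever $|S|=m$. ∎

## 5. Case Study

The values in this section are evaluations of the formulas above. Table 1 treats a single fault with the static residual and $\mathcal G=\mathcal G_\theta$. Gradient descent is optimal only when $\sin\theta=\tanh1$. Larger angles call for an exponent below two, and smaller angles for an exponent above two.

*Table 1. Optimal exponent and cross-talk ratio for $m=1$.*

| $\theta$ | $p_\star$ | Optimal ratio $\chi_\star$ | Gradient descent $\sqrt\Gamma$ |
|---|---|---|---|
| $0^\circ$ | 4.59 | 0.757 | 1.000 |
| $30^\circ$ | 2.66 | 0.547 | 0.577 |
| $49.6^\circ$ | 2.00 | 0.368 | 0.368 |
| $70^\circ$ | 1.54 | 0.157 | 0.176 |
| $85^\circ$ | 1.26 | 0.020 | 0.044 |

Next consider four reaction wheels in a pyramid, as in Taheri et al. (2026). We use one effectiveness parameter per wheel and treat the wheel commands as free signals.

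Any three axes are independent, so $\ker C$ is spanned by a vector $z$ with no zero entry. For $d\in\mathcal K$, the form of the positive semidefinite matrix $C\,\mathrm{diag}(d)+\mathrm{diag}(d)\,C$ vanishes at $z$. Hence $C\,\mathrm{diag}(d)z=0$, which forces $d$ to be a multiple of $\mathbf 1$. Thus $F_j(v)=\sum_iv_i$ and $\Gamma=m$ for both residual models. For two simultaneous faults, $p_\star\approx7.36$ and $\chi_\star\approx0.855$, against $\sqrt2$ for gradient descent.

The effectiveness values $0.25$ and $0.5$ used in that paper give $w^*=(0,-0.75,-0.5,0)$. With identical maps and no leakage, Theorem 5 gives the suprema in Table 2. Scaling the commands down to meet a torque limit does not lower these values for the static residual. They are worst cases, and they do not conflict with good performance of the elastic net on a particular maneuver.

*Table 2. Worst-case estimate for a healthy wheel.*

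| Mirror map | $\sup\lvert w_j\rvert$ |
|---|---|
| Elastic net, $\alpha=\beta_i$, $\varepsilon\to0$ | 1.82 |
| Gradient descent | 0.90 |
| $\lvert w\rvert^{7.36}$ | 0.59 |

## 6. Conclusion

We solved the minimax isolation problem for separable mirror descent with constant faults, noise-free residuals, and arbitrary channel-specific features. For a static residual, the signatures determine how much Bregman divergence can pass from faulty channels to a healthy one. A weighted power of the norm turns that divergence into the smallest worst-case false alarm. A common lower bound on the principal angles fixes its exponent in closed form. The elastic net is worse than the best gradient descent under this criterion, and direct use of a linear observer error removes the benefit of the angles. The corresponding problems for shared features and for non-separable mirror maps remain open.
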